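# Strong duality and hidden convexity in scalar variational problems: a characterization for coercive Lagrangians in dimension n ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a convex cone of continuous Lagrangians $f(x,u,\nabla u)$ in a scalar unknown. They are bounded below and have standard growth in the gradient, but no convexity is assumed. From the cone we form Dirichlet problems with integral inequality constraints, allowing arbitrary subdomains, boundary data and nonnegative weights. For $n\ge3$ we prove that three properties are equivalent: zero duality gap for all such problems with one constraint and a Slater point; strong duality for all such problems with finitely many constraints and a Slater point; and the existence of a single change of unknown $v=\rho(x,u)$ that makes all the relaxed functionals convex. The equivalence also holds for $n=2$ if the cone contains $|\nabla u|^p$, and it fails for $n=1$. We also show, in every dimension, that finitely many $p$-homogeneous first order integrals, $p>1$, have a convex joint range on nonnegative Sobolev functions. This gives the Dines theorem and the S-lemma for any finite number of first order quadratic integrals in a real scalar unknown.

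**Key words.** Strong duality, hidden convexity, nonconvex variational problems, S-lemma, Dines theorem.

## 1 Introduction

This paper determines which families of scalar Lagrangians give rise to strong duality in the presence of integral constraints. Let $U\subseteq\mathbb R^n$ be a bounded open set and $I\subseteq\mathbb R$ an open interval. Let $C$ be the set of Lipschitz functions $u:\overline U\to I$ with prescribed boundary values. Given functionals $H_i(u)=\int_Uh_i(x,u,\nabla u)\,dx$ and $b\in\mathbb R^m$, consider the problem

$$\mu\doteq\inf\{H_0(u):\ u\in C,\ H_i(u)\le b_i,\ i=1,\dots,m\}\tag{1.1}$$

and its Lagrangian dual

$$\nu\doteq\sup_{\lambda\in\mathbb R^m_+}\ \inf_{u\in C}\Big[H_0(u)+\sum_{i=1}^m\lambda_i(H_i(u)-b_i)\Big].\tag{1.2}$$

The *duality gap is zero* when $\mu=\nu$. *Strong duality* holds when, in addition, the supremum is attained. A *Slater point* is an element of $C$ that satisfies all the constraints strictly.

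For a general cone constrained problem, Flores-Bazán and Mastroeni [14, Theorem 3.2] characterized strong duality through the closed convex conic hull of an image set. See also [13] for one constraint and [7] for the S-procedure. To use such a criterion one has to know the image set. In [14] this knowledge comes from the Dines theorem for the S-lemma, and from Lyapunov's convexity theorem for integrals $\int_0^1f(t,z(t))\,dt$. Neither theorem covers general integrands that depend on both $u$ and $\nabla u$.

For such integrands, two sources of convexity are known. The first is relaxation: oscillations replace a Lagrangian by its convex envelope in the gradient [11]. The second is a change of unknown. For example, $\int|\nabla u|^p$ is a convex functional of $u^q$ for $u>0$ and $1\le q\le p$ [2, 8, 3]. More recent work uses occupation measures. That relaxation is exact for jointly convex problems [12, 15], and for scalar problems that are convex in the gradient and have no integral constraints [19]. With integral constraints there are gaps in every dimension [19, Section 4]. These works give sufficient conditions and counterexamples. We know of no earlier necessary and sufficient condition on the Lagrangians.

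Our main result, Theorem 3.1, shows that relaxation followed by a change of unknown is the only mechanism. It concerns a convex cone of continuous Lagrangians that are bounded below and have standard growth, with $n\ge3$. Suppose the gap is zero for every problem with one constraint and a Slater point that can be formed from the cone, using arbitrary subdomains, boundary data and weights. Then one locally bi-Lipschitz substitution $v=\rho(x,u)$ makes all the relaxed functionals convex. Conversely, such a substitution gives strong duality for any finite number of constraints with a Slater point. Thus one constraint decides the matter, in contrast with quadratic programming, where the S-lemma holds for one constraint and fails for two [22].

The theorem also holds for $n=2$ when the cone contains $|\nabla u|^p$. It is false for $n=1$. We do not settle the remaining planar case.

The substitution is constructed from value functions. Concentrating the weights near a tree of segments, we show that its optimal cost is quasiconvex in the value of $u$ at the root $x$. These costs form a convex cone, and such a cone becomes convex in a suitable scale $\rho(x,\cdot)$. An extremal choice of the scale makes the scales at different points compatible.

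Section 2 contains the notation and a result on cones of quasiconvex functions. Section 3 proves the characterization. Section 4 derives an explicit criterion for the $p$-Dirichlet integral with potentials and discusses the hypotheses. Section 5 treats homogeneous Lagrangians, for which the joint range itself is convex, without continuity or coercivity.

## 2 Notation and preliminaries

Let $\Omega\subseteq\mathbb R^n$ be open, and let $\overline I$ be the closure in $\mathbb R$ of the open interval $I$. We write $f[u](x)\doteq f(x,u(x),\nabla u(x))$, and $f^{**}$ denotes the convex envelope of $f(x,s,\xi)$ with respect to $\xi$. A *subdomain* is a bounded open set $U$ with Lipschitz boundary and $\overline U\subseteq\Omega$.

**Definition 2.1.** A *cone of Lagrangians* is a nonempty set $\mathcal F$ of continuous functions $f:\Omega\times\overline I\times\mathbb R^n\to\mathbb R$, closed under sums and positive multiples, such that each $f\in\mathcal F$ satisfies

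$$\alpha|\xi|^p-\alpha'\le f(x,s,\xi)\le\gamma(x,s)(1+|\xi|^p).\tag{2.1}$$

Here $p>1$, $\alpha>0$, $\alpha'\in\mathbb R$ and the continuous function $\gamma$ may depend on $f$.

An *$\mathcal F$-problem* is a problem (1.1) on a subdomain $U$ in which each $h_i$ is a finite sum $\sum_ja_j(x)f_j$, with $f_j\in\mathcal F$ and weights $0\le a_j\in L^\infty(U)$.

The positive multiples of a single Lagrangian satisfying (2.1) form such a cone.

A *change of unknown* is a function $\rho:\Omega\times I\to\mathbb R$, increasing in $s$, such that $(x,s)\mapsto(x,\rho(x,s))$ is locally bi-Lipschitz. Given Lipschitz functions $u_0,u_1:\overline U\to I$ and $t\in[0,1]$, the formula

$$\rho(x,u_t(x))=(1-t)\rho(x,u_0(x))+t\rho(x,u_1(x))$$

defines a Lipschitz function $u_t$. We say that $\rho$ *convexifies* $\mathcal F$ if

$$f^{**}[u_t]\le(1-t)f^{**}[u_0]+tf^{**}[u_1]\quad\text{a.e. in }U\tag{2.2}$$

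for all $f\in\mathcal F$ and all $U,u_0,u_1,t$. Equivalently, every functional $\int_Uf^{**}[u]$ is convex in the unknown $v=\rho(x,u)$.

We use three classical facts.

**(F1)** Under (2.1), $f^{**}$ is continuous and satisfies (2.1). The integral $\int_0^1f^{**}(z(t),w(t),\zeta(t))\,dt$ is sequentially lower semicontinuous under uniform convergence of $(z,w)$ and weak $L^p$ convergence of $\zeta$. It is continuous if $\zeta$ converges strongly. See [11].

**(F2)** Let $u\in C$. Let $(\pi_x)$ be a measurable family of probability measures on $\mathbb R^n$, supported in a common compact set, with barycenters $\nabla u(x)$. Then there is an equi-Lipschitz sequence $w_k\in C$, converging uniformly to $u$, such that

$$\int_Uh[w_k]\to\int_U\int h(x,u(x),\xi)\,d\pi_x(\xi)\,dx\tag{2.3}$$

for every weighted sum $h$ as in Definition 2.1. This is the scalar case of [18].

**(F3)** The infimum of the right side of (2.3) over all such $(\pi_x)$ is $\int_Uh^{**}[u]$. See [11, Chapter X].

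**Lemma 2.2.** *Let $H=(H_0,\dots,H_m)$, with $H_0$ bounded below, and set $\mathcal E\doteq H(C)+\mathbb R^{m+1}_+$. Consider the condition*

$$\tfrac12(H(u_0)+H(u_1))\in\overline{\mathcal E}\qquad\forall\,u_0,u_1\in C.\tag{2.4}$$

(a) *If* (2.4) *holds, then strong duality holds for every $b$ admitting a Slater point.*

(b) *If $m=1$ and the gap is zero for every $b$ admitting a Slater point, then* (2.4) *holds.*

*Proof.* (a): The set $\overline{\mathcal E}$ is closed and midpoint convex, hence convex. It misses the open convex set $\{y:y_0<\mu,\ y_i<b_i\ (i\ge1)\}$. A separating functional has nonnegative coefficients, and the Slater point makes its first coefficient positive. Normalizing that coefficient to one gives a multiplier.

(b): Let $\eta>0$ and $b=\frac12(H_1(u_0)+H_1(u_1))+\eta$. One of $u_0,u_1$ is a Slater point. Averaging the bracket in (1.2) over $u_0,u_1$ gives $\mu=\nu\le\frac12(H_0(u_0)+H_0(u_1))$. Now let $\eta\to0$. □

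For continuous strictly increasing functions $\phi,\psi$ on open intervals, write $\phi\succeq\psi$ if $\phi$ is a convex function of $\psi$ on their common interval. Equivalently, $\psi$ is a concave function of $\phi$ there.

The next result concerns families all of whose positive combinations are quasiconvex, as in the $*$-quasiconvexity of [17] and [14, Section 4]. The pairwise comparison in its proof is a familiar one, cf. [6, 23]. The extremal choice follows the idea of Debreu's least concave utility functions [5].

**Proposition 2.3.** *Let $\mathcal C$ be a set of continuous quasiconvex functions on $I$, closed under sums and positive multiples. Assume that whenever $s\ne s'$, some $A\in\mathcal C$ satisfies $A(s)<A(s')$.*

(a) *Each $V\in\mathcal C$ is strictly decreasing on an open initial interval $D_V$, then constant, then strictly increasing on an open final interval $E_V$. Any of these parts may be empty. The sets $D_V$ cover $I$, and so do the sets $E_V$.*

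(b) *Call $\phi$ a majorant if $\phi\succeq-W|_{D_W}$ for all $W\in\mathcal C$. There is a majorant $\rho$, defined on all of $I$, such that $\phi\succeq\rho$ for every majorant $\phi$ defined on any open subinterval.*

(c) *For this $\rho$, the function $V\circ\rho^{-1}$ is convex for every $V\in\mathcal C$.*

*Proof.* (a): Suppose $V(s_0)<V(s_1)$, and let $s$ lie strictly between $s_0$ and $s_1$. Then $V(s)\le V(s_1)$. If equality held, we could choose $A$ with $A(s_1)<A(s)$, and $V+\delta A$ would not be quasiconvex for small $\delta>0$. Hence $V(s)<V(s_1)$, which gives the stated shape. If $s_0<s_1$ and $V(s_0)<V(s_1)$, then $s_1\in E_V$. So the sets $E_V$ cover $I$, and symmetrically so do the sets $D_V$.

(b): On $V(E_V\cap D_W)$ the function $r\mapsto W(V^{-1}(r))+\lambda r$ is quasiconvex for all $\lambda>0$. Given two points, choose $\lambda>0$ so that it has equal values at them. This shows that $W\circ V^{-1}$ lies below its chords. Hence every $V|_{E_V}$ is a majorant.

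Fix a nonempty interval $J=E_V\cap D_{W_0}$ and use $V$ as the coordinate on $J$. For a locally bi-Lipschitz increasing $\phi$ with $\log\phi'\in BV_{\rm loc}$, let $\kappa_\phi$ be the measure $-D\log\phi'$. For two such functions, $\phi\succeq\psi$ means that $\phi'/\psi'$ is nondecreasing, that is, $\kappa_\phi\le\kappa_\psi$.

Each $-W$ is concave and strictly increasing on $J\cap D_W$, so $\kappa_{-W}\ge0$ is defined there. Consider the nonnegative measures on $J$ that are at most $\kappa_{-W}$ on $J\cap D_W$ for all $W$. They are dominated by $\kappa_{-W_0}$, so they have a supremum $\kappa$ in the lattice of Radon measures, and $\kappa$ obeys the same bounds. Define $\rho$ on $J$ by $\kappa_\rho=\kappa$. It is a majorant.

Let $\phi$ be a majorant on $J'\subseteq J$. It is a convex increasing function of $-W_0$, so $\kappa_\phi$ is defined, and $\kappa_\phi\le\kappa_{-W}$ on $J'\cap D_W$. The positive part of $\kappa_\phi$, extended by zero, is therefore one of the measures considered above. Thus $\kappa_\phi\le\kappa$ on $J'$, that is, $\phi\succeq\rho$.

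The intervals $J$ cover $I$. On an overlap, two of the functions just constructed are convex functions of each other, so they differ by an increasing affine map. After affine adjustments they patch together along $I$. Since convexity is a local property, (b) follows.

(c): On $E_V$ we have $V\succeq\rho$, and on $D_V$ we have $\rho\succeq-V$. So the continuous function $V\circ\rho^{-1}$ is decreasing and convex, then constant, then increasing and convex. Hence it is convex. □

## 3 Strong duality and changes of unknown: the main result

**Theorem 3.1.** *Let $\mathcal F$ be a cone of Lagrangians. Assume that $n\ge3$, or that $n=2$ and $|\xi|^p\in\mathcal F$ for some $p>1$. The following assertions are equivalent:*

(a) *the duality gap is zero for every $\mathcal F$-problem with one constraint, a Slater point, smooth subdomain and boundary data, and smooth positive weights;*

(b) *some change of unknown convexifies $\mathcal F$;*

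(c) *strong duality holds for every $\mathcal F$-problem with a Slater point.*

*The implications* (b)$\Rightarrow$(c)$\Rightarrow$(a) *hold for every cone of Lagrangians and every $n\ge1$.*

The substantial implication is (a)$\Rightarrow$(b), which we prepare in several steps. Adding constants to Lagrangians affects none of the assertions. We may therefore replace $\mathcal F$ by the cone of all functions $f+\text{const}$ that satisfy (2.1) with $\alpha'=0$. In particular, all Lagrangians in these steps are nonnegative.

Let $f\in\mathcal F$, and let $[x,y]\subseteq\Omega$ be a segment with $x\ne y$. A *path* from $s$ to $s'$ is a pair $(w,\zeta)$ with $\zeta\in L^p(0,1;\mathbb R^n)$ and

$$w(t)=s+\int_0^t\zeta\cdot(y-x)\in\overline I,\qquad w(1)=s'.$$

For $s,s'\in\overline I$ define

$$c^f_{x,y}(s,s')\doteq\min_{(w,\zeta)}\ |y-x|\int_0^1f^{**}\big(x+t(y-x),w(t),\zeta(t)\big)\,dt.$$

The minimum exists by (F1). Reversing paths gives $c^f_{x,y}(s,s')=c^f_{y,x}(s',s)$, and Jensen's inequality gives

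$$c^f_{x,y}(s,s')\ge\alpha|s-s'|^p|x-y|^{1-p}.\tag{3.1}$$

**Lemma 3.2.** (a) *The cost $c^f_{x,y}(s,s')$ is continuous in $(x,y,s,s')$.*

(b) *Let $s_0\neq s_1$ belong to $\overline I$. If $y$ is close enough to $x$, then $A\doteq c^f_{x,y}(\cdot,s_0)$ satisfies*

$$A(s)>\tfrac12(A(s_0)+A(s_1))>A(s_0)$$

*for every $s\in\overline I$ such that $s_1$ lies in the closed interval between $s_0$ and $s$.*

*Proof.* (a): Lower semicontinuity follows from coercivity and (F1). For upper semicontinuity, let $(w,\zeta)$ be optimal and let $(x_k,y_k,s_k,s_k')\to(x,y,s,s')$. Add to $w$ the affine function that corrects its end values, and truncate the result to $\overline I$. This gives $w_k\to w$ in $W^{1,p}(0,1)$. With $d_k=y_k-x_k$, put

$$\zeta_k=\zeta+(w_k'-\zeta\cdot d_k)\,d_k/|d_k|^2.$$

Then $(w_k,\zeta_k)$ is a path for the perturbed data and $\zeta_k\to\zeta$ in $L^p$. Apply (F1).

(b): Let $\varepsilon=|x-y|$. The constant path gives $A(s_0)\le K\varepsilon$, with $K$ independent of small $\varepsilon$. An optimal path from $s$ to $s_0$ passes through $s_1$. Replacing its initial part by the constant $s_1$ gives $A(s_1)\le A(s)+K\varepsilon$, with $K$ also independent of $s$. Finally, $A(s_1)\to\infty$ as $\varepsilon\to0$, by (3.1). □

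A *tree at $x$* consists of the following data:

- a finite rooted tree with at least one edge;
- a position in $\Omega$ for each vertex, with the root at $x$, such that every edge is a nondegenerate segment in $\Omega$;
- a Lagrangian $f_e\in\mathcal F$ for each edge $e$;
- a prescribed value in $\overline I$ at each leaf, that is, at each vertex without children.

Edges may cross or overlap. A *labeling* $\sigma$ assigns a value in $\overline I$ to each vertex and takes the prescribed values at the leaves. Its energy is

$$E(\sigma)\doteq\sum_{e=[y,y']}c^{f_e}_{y,y'}(\sigma_y,\sigma_{y'}).$$

The *value function* $V(s)$ of the tree is the least energy of a labeling with value $s$ at the root. By Lemma 3.2 and (3.1), both $E$ and $V$ are continuous and have compact sublevel sets.

Let $\mathcal C_x$ be the set of value functions of trees at $x$. It is closed under positive multiples, and under sums, by joining roots. Adding an edge at the root shows that

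$$c^f_{x,y}(\cdot,s')\in\mathcal C_x,\qquad\min_{s'\in\overline I}\big[c^f_{x,y}(\cdot,s')+W(s')\big]\in\mathcal C_x\quad\forall\,W\in\mathcal C_y.\tag{3.2}$$

From now until the end of Lemma 3.6, we assume (a) of Theorem 3.1 and the hypothesis on $n$. They enter only through the next lemma. Its first step is a dimension reduction in the spirit of [1].

**Lemma 3.3.** *Given $V_0,V_1\in\mathcal C_x$ and $s^1,s^2\in\overline I$, there is $s\in\overline I$ such that $V_i(s)\le\frac12(V_i(s^1)+V_i(s^2))$ for $i=0,1$.*

*Proof.* Join the roots of the corresponding trees $T_0,T_1$ to form a tree $T$. Let $E_i$ be the energy of the edges of $T_i$. It suffices to show that, for any two labelings $\sigma^1,\sigma^2$ of $T$, there is a labeling $\sigma$ with

$$E_i(\sigma)\le\overline E_i\doteq\tfrac12(E_i(\sigma^1)+E_i(\sigma^2)),\qquad i=0,1.\tag{3.3}$$

*Step 1: $T$ is embedded in $\Omega$, and $\sigma^1,\sigma^2$ take values in $I$.* Fix $\eta>0$ and a smooth subdomain $U_0\supseteq T$.

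A path with end values in $I$ can be approximated in cost by paths with the same end values, with $w$ in $I$ and $\zeta\in C_c^\infty(0,1;\mathbb R^n)$. To see this, first take a convex combination with an affine path, and then approximate $\zeta$ in $L^p$ while keeping its integral.

Choose such a path on each edge $[y,y']$, and define near that edge

$$u\big(y+t(y'-y)+z\big)=w(t)+\zeta(t)\cdot z,\qquad z\perp y'-y.$$

These functions are constant near the vertices, so they fit together. On each edge, $\nabla u=\zeta$. Using a cut-off, we obtain smooth functions $u^1,u^2:\overline{U_0}\to I$ that equal the same constant near $\partial U_0$, take the prescribed values near the leaves, and satisfy

$$\sum_{e\in T_i}\int_ef_e^{**}[u^j]\,d\mathcal H^1\le E_i(\sigma^j)+\eta.$$

For small $\varepsilon>0$, let $U$ be $U_0$ with the closed balls of radius $\varepsilon/2$ about the leaves removed. Use the common boundary values of $u^1,u^2$ to define $C$. For $e=[y,y']$ put

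$$a_e(z)\doteq\frac{\mathcal H^1(e\cap\overline B(z,\varepsilon))}{|B(0,\varepsilon)|}+\varepsilon^{1-n}\chi_{\overline B(y,\varepsilon)\cup\overline B(y',\varepsilon)}(z),\qquad H_i(u)\doteq\sum_{e\in T_i}\int_Ua_ef_e[u].$$

As $\varepsilon\to0$, the measures $a_e\,dz$ converge weakly to $\mathcal H^1$ restricted to $e$. Apart from a mass $O(\varepsilon)$ near the vertices, each is carried by a cylinder in $U$ on which the other weights vanish. By (F2) and (F3), we can modify $u^j$ inside these cylinders so that $H_i(u^j)\le E_i(\sigma^j)+2\eta$.

The weights are bounded and upper semicontinuous. We can therefore replace them by larger smooth positive weights while increasing these four values by at most $\eta$. Assumption (a) and Lemma 2.2(b) then give $u_\varepsilon\in C$ with

$$H_i(u_\varepsilon)\le\overline E_i+4\eta,\qquad i=0,1.\tag{3.4}$$

Since $f_e\ge0$, this also holds for the original weights, to which we now return. Extend $u_\varepsilon$ to the removed balls by the prescribed constants. This adds $O(\varepsilon)$ to the integrals.

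Let $\sigma^\varepsilon_y$ be the mean of $u_\varepsilon$ on $B(y,\varepsilon)$. The second term of $a_e$, (3.4) and Poincaré's inequality give

$$\int_{B(0,1)}|u_\varepsilon(y+\varepsilon z)-\sigma_y^\varepsilon|^p\,dz\le K\varepsilon^{p-n}\int_{B(y,\varepsilon)}|\nabla u_\varepsilon|^p\le K'\varepsilon^{p-1},$$

where $p$ is the exponent of an edge at $y$. At a leaf, $u_\varepsilon(y+\varepsilon z)$ equals the prescribed value for $|z|<1/2$, so $\sigma_y^\varepsilon$ tends to that value. Moreover, $|\sigma^\varepsilon_y-\sigma^\varepsilon_{y'}|\le\int a_e|\nabla u_\varepsilon|$ is bounded. Hence, along a subsequence, there is a labeling $\sigma$ such that $u_\varepsilon(y+\varepsilon z)\to\sigma_y$ for every vertex $y$ and a.e. $z\in B(0,1)$.

Integration against the first term of $a_e$ is the average of the line integrals over the segments $e+\varepsilon z$, $|z|<1$. On almost all these segments, $(u_\varepsilon,\nabla u_\varepsilon)$ defines a path. Thus

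$$H_i(u_\varepsilon)+O(\varepsilon)\ge\frac1{|B(0,1)|}\int_{B(0,1)}\sum_{e=[y,y']\in T_i}c^{f_e}_{y+\varepsilon z,\,y'+\varepsilon z}\big(u_\varepsilon(y+\varepsilon z),u_\varepsilon(y'+\varepsilon z)\big)\,dz.$$

Fatou's lemma and Lemma 3.2(a) give $E_i(\sigma)\le\overline E_i+4\eta$. Letting $\eta\to0$ and using compactness, we obtain (3.3).

*Step 2: $n\ge3$.* By continuity and (3.1), the assertion (3.3) passes to limits of vertex positions, leaf values and labelings. So the restriction that labels lie in $I$ can be dropped, in any dimension. After an arbitrarily small displacement, any four or fewer vertices are affinely independent. The tree is then embedded, and Step 1 applies.

*Step 3: $n=2$ and $|\xi|^p\in\mathcal F$.* After a small displacement, the tree fails to be embedded only at finitely many transversal crossings of two edges. At each crossing, insert a vertex in one of the two edges, and extend $\sigma^1,\sigma^2$ optimally. This is harmless, since the cost of an edge is the minimum, over the intermediate value, of the sum of the costs of its two parts.

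Split each new vertex into two, at distance $\delta$ on either side of the crossing, and delete the piece between them. The result is an embedded forest. The complement of a finite polygonal forest in a connected open planar set is connected. We can therefore rejoin the split vertices, one pair at a time, by polygonal arcs in $\Omega$ that create no crossing. Each arc joins two different components of the current forest, so the final graph is an embedded tree.

Assign each arc to the tree $T_i$ from which its edge came, and give it the Lagrangian $N|\xi|^p$. Extend $\sigma^1,\sigma^2$ by constants along the arcs, at zero cost, and apply Step 1. As $N\to\infty$, (3.1) forces the difference of the labels at the two ends of each arc to tend to zero. Then let $\delta\to0$ to obtain (3.3). □

**Proposition 3.4.** *Every $V\in\mathcal C_x$ is quasiconvex on $\overline I$.*

*Proof.* We first show that the compact set $Z$ of minimizers of any $V\in\mathcal C_x$ is an interval. Otherwise there are $s_0<s_1$ in $Z$ with no point of $Z$ between them. Lemma 3.2(b) provides $A_0,A_1\in\mathcal C_x$ such that the two inequalities

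$$A_i(s)\le\tfrac12(A_i(s_0)+A_i(s_1)),\qquad i=0,1,\tag{3.5}$$

together force $s_0<s<s_1$. Apply Lemma 3.3 to $V+\delta A_0$ and $V+\delta A_1$ at the points $s_0,s_1$. The resulting point $s_\delta$ satisfies (3.5) and $V(s_\delta)\le\min V+O(\delta)$. A limit point as $\delta\to0$ belongs to $Z$ and satisfies (3.5), a contradiction.

Now suppose that $s_0<s<s_1$ and $V(s)>\max\{V(s_0),V(s_1)\}$. By symmetry, assume that $V$ has a minimizer to the left of $s$. By Lemma 3.2(b), choose $A\in\mathcal C_x$ with $A>A(s_1)$ on $\overline I\cap\,]-\infty,s]$. For $\lambda\in[0,1]$, let $Z_\lambda$ be the interval of minimizers of $(1-\lambda)V+\lambda A$. It never contains $s$, because $s_1$ gives a smaller value.

The set of $\lambda$ for which $Z_\lambda$ meets $]-\infty,s]$ and the set for which it meets $[s,+\infty[$ are therefore disjoint. They are closed, they cover $[0,1]$, and they contain $0$ and $1$ respectively. This is impossible. □

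By Proposition 3.4 and Lemma 3.2(b), Proposition 2.3 applies to $\mathcal C_x$. Denote the resulting scale by $\rho_x$. The next result links the scales at different points, and it is here that their extremal property is used.

**Proposition 3.5.** *Let $c=c^f_{x,y}$ and $\hat c(s,s')\doteq\min\{c(s,s''):s''\in\overline I,\ s''\ge s'\}$. Then $\hat c$ is jointly convex in the variables $(\rho_x(s),\rho_y(s'))$ on $I\times I$.*

*Proof.* Take $(s_i,s_i')\in I\times I$ and $\ell_i>\hat c(s_i,s'_i)$ for $i=0,1$. Interpolate so that $\rho_x(s_t)$, $\rho_y(s_t')$ and $\ell_t$ are affine in $t\in[0,1]$. We must show that $\hat c(s_t,s'_t)\le\ell_t$.

For $W\in\mathcal C_y$ and $\lambda>0$, the function

$$V_\lambda(s)\doteq\min_{s'\in\overline I}[\lambda c(s,s')+W(s')]$$

belongs to $\mathcal C_x$ by (3.2), so it is convex in $\rho_x$. The same holds for $\min_{s'}c(\cdot,s')=\lim_{\lambda\to\infty}V_\lambda/\lambda$. Hence $\min_{s'}c(s_t,s')<\ell_t$ for all $t$.

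The function $c(s_t,\cdot)$ belongs to $\mathcal C_y$, so it is convex in $\rho_y$. Therefore

$$J_t\doteq\{s'\in\overline I:c(s_t,s')\le\ell_t\}$$

is a nondegenerate compact interval, and the inequality is strict in its interior. It follows that $\beta(t)\doteq\max J_t$ is continuous. Lagrangian duality for a convex problem with a Slater point, in the variable $\rho_y$, gives

$$\min_{J_t}W=\sup_{\lambda>0}\,[V_\lambda(s_t)-\lambda\ell_t].$$

The right side is convex in $t$. When $\beta(t)\in D_W$, the left side equals $W(\beta(t))$. Thus, for every $W\in\mathcal C_y$,

$$W\circ\beta\ \text{ is convex on each interval on which }\beta\in D_W.\tag{3.6}$$

We claim that $\rho_y\circ\beta$ is concave near every $t\in\,]0,1[$ with $\beta(t)\in I$. Choose $W$ with $\beta(t)\in D_W$. By (3.6), a neighborhood of $t$ splits into at most three consecutive intervals, on which $\beta$ is strictly increasing, constant, and strictly decreasing, in this order. On the first, (3.6) says that $\beta^{-1}$ is a majorant. Proposition 2.3(b) gives $\beta^{-1}\succeq\rho_y$, so $\rho_y\circ\beta$ is concave there. Reversing $t$ gives the same conclusion on the third interval. The claim follows.

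We have $\beta(0)\ge s_0'$ and $\beta(1)\ge s_1'$. Suppose that $\beta(t)<s_t'$ somewhere, and take a maximal interval on which this holds. On that interval $\beta\in I$, and $\rho_y(\beta(t))-\rho_y(s_t')$ is concave, negative, and zero at the ends. This is impossible. Hence $\beta(t)\ge s'_t$ for all $t$, and $\hat c(s_t,s_t')\le c(s_t,\beta(t))\le\ell_t$. □

Fix two points of $I$ and normalize each $\rho_x$, by an increasing affine map, to take the values $0$ and $1$ at them. Put $\rho(x,s)\doteq\rho_x(s)$.

**Lemma 3.6.** *The function $\rho$ is a change of unknown.*

*Proof.* Fix $f\in\mathcal F$, a closed ball $B\subseteq\Omega$, and an interval $[s_-,s_+]\subseteq I$ containing the normalization points in its interior. Let

$$M_t(x,s_0,s_1)\doteq\rho_x^{-1}\big((1-t)\rho_x(s_0)+t\rho_x(s_1)\big).$$

Let $x\ne y$ belong to $B$, and let $s_i,s_i'\in[s_-,s_+]$ satisfy $|s_i-s_i'|\le|x-y|$. Affine paths give $c^f_{x,y}(s_i,s_i')\le K|x-y|$. Proposition 3.5 and (3.1) then yield

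$$M_t(y,s_0',s_1')-M_t(x,s_0,s_1)\le K'|x-y|.$$

The roles of $x$ and $y$ can be exchanged. To compare two nearby pairs of states at the same $x$, pass through a point $y$ with $|x-y|=\max_i|s_i-s_i'|$. It follows that $M_t$ is Lipschitz on $B\times[s_-,s_+]^2$. We use the maximum of the three distances, and denote by $L$ a Lipschitz constant independent of $t$.

Put $G(x,r)\doteq M_r(x,s_-,s_+)$ for $r\in[0,1]$. This function is Lipschitz in $x$, uniformly in $r$, and continuous and strictly increasing in $r$. Omitting $x$, we have

$$M_t(G(r_0),G(r_1))=G((1-t)r_0+tr_1).\tag{3.7}$$

Write $\Delta_\delta(r)\doteq G(r+\delta)-G(r)$.

For an upper bound, let $0<\delta<\eta<1/3$. The integral of $\Delta_\delta$ over $[0,1-\delta]$ is at most $\delta(s_+-s_-)$. So there are $r_0\in[0,\eta]$ and $r_1\in[1-2\eta,1-\eta]$ with $\Delta_\delta(r_i)\le\delta(s_+-s_-)/\eta$. Shifting both $r_i$ by $\delta$ in (3.7) gives

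$$\Delta_\delta(r)\le L\delta(s_+-s_-)/\eta,\qquad r\in[\eta,1-2\eta].$$

For a lower bound, take any $r_0\in[0,1-\delta]$, set $t=1/2$ in (3.7), and shift only $r_0$. This gives $\Delta_{\delta/2}(r)\le L\Delta_\delta(r_0)$ for all $r\in[r_0/2,(1+r_0)/2]$. Integrating over that interval,

$$\frac L2\Delta_\delta(r_0)\ge\int_{r_0/2}^{(r_0+\delta)/2}\Delta_{1/2}(r)\,dr\ge\frac\delta2\min_{B\times[0,1/2]}\Delta_{1/2},$$

and the minimum is positive by continuity.

Hence $(x,r)\mapsto(x,G(x,r))$ is locally bi-Lipschitz on $\operatorname{int}B\times\,]0,1[$. The inverse of $G(x,\cdot)$ differs from $\rho_x$ by an increasing affine map. Its coefficients are determined at the two normalization points, so they are locally Lipschitz in $x$. Since $B$ and $[s_-,s_+]$ are arbitrary, the lemma follows. □

*Proof of Theorem 3.1.* (a)$\Rightarrow$(b): It remains to verify (2.2) for the $\rho$ just constructed. Denote the right side of (2.2) by $\ell(x)$, and fix a countable dense set of unit vectors $e$. By Fubini's theorem and Lebesgue's differentiation theorem on lines, for a.e. $x$ and all these $e$,

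$$\limsup_{\delta\downarrow0}\frac1\delta\,c^f_{x,x+\delta e}\big(u_i(x),u_i(x+\delta e)\big)\le f^{**}[u_i](x),\qquad i=0,1.$$

Fix such a point $x$ at which $u_t$ is differentiable. By Proposition 3.5, there are paths $(w_\delta,\zeta_\delta)$ on $[x,x+\delta e]$, of cost at most $\delta(\ell(x)+o(1))$, with

$$w_\delta(0)=u_t(x),\qquad w_\delta(1)\ge u_t(x+\delta e).$$

Along a subsequence, $\zeta_\delta\rightharpoonup\zeta$ in $L^p$ and $w_\delta\to u_t(x)$ uniformly. By (F1) and Jensen's inequality, $\bar\zeta\doteq\int_0^1\zeta$ satisfies

$$f^{**}(x,u_t(x),\bar\zeta)\le\ell(x),\qquad\bar\zeta\cdot e\ge\nabla u_t(x)\cdot e.$$

So the compact convex set $\{\xi:f^{**}(x,u_t(x),\xi)\le\ell(x)\}$ is nonempty, and its support function dominates $e\mapsto\nabla u_t(x)\cdot e$ on a dense set of directions. It therefore contains $\nabla u_t(x)$, which is (2.2).

(b)$\Rightarrow$(c): Let $u_0,u_1\in C$ and put $u=u_{1/2}$, which belongs to $C$. Let $f_1,\dots,f_N$ be the Lagrangians occurring in the problem. Outside one null set, (2.2) holds with $t=1/2$ for $f=\sum d_jf_j$ and all rational $d\in\mathbb R^N_+$. It then holds for all $d\in\mathbb R^N_+$. Indeed, $d\mapsto(\sum d_jf_j)^{**}(x,s,\xi)$ is finite and concave, hence continuous on the relative interior of each face of $\mathbb R_+^N$. Consequently,

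$$\int_U\Big(\sum_{i=0}^m\lambda_ih_i\Big)^{**}[u]\le\lambda\cdot\tfrac12(H(u_0)+H(u_1))\qquad\forall\,\lambda\in\mathbb R^{m+1}_+.\tag{3.8}$$

Let $S\subseteq\mathbb R^{m+1}$ be the set of right sides of (2.3) for $h=(h_0,\dots,h_m)$. It is convex, and $S\subseteq\overline{H(C)}$ by (F2). By (F3), the left side of (3.8) equals $\inf_{y\in S}\lambda\cdot y$. The separation theorem now gives

$$\tfrac12(H(u_0)+H(u_1))\in\overline{S+\mathbb R^{m+1}_+}\subseteq\overline{\mathcal E}.$$

Lemma 2.2(a) yields (c). Finally, (a) is a particular case of (c). □

## 4 Consequences and comparison with earlier results

For the $p$-Dirichlet integral with potentials, Theorem 3.1 becomes a test in one variable.

**Corollary 4.1.** *Let $n\ge2$, $p>1$, and let $\Omega$ be connected. Let $W_1,\dots,W_N:\Omega\times\overline I\to\mathbb R$ be continuous, bounded below, and of class $C^1$ in $s\in I$. Put*

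$$\mathcal F=\Big\{d_0|\xi|^p+\sum_jd_jW_j(x,s):\ d_0>0,\ d_j\ge0\Big\}.$$

*Then the assertions of Theorem 3.1 hold if and only if there is a concave function $\omega:I\to\,]0,+\infty[$ such that*

$$s\mapsto\frac{\partial_sW_j(x,s)}{\omega(s)^{p-1}}\quad\text{is nondecreasing for all }x\text{ and }j.\tag{4.1}$$

*In particular, for $I=\mathbb R$ they hold if and only if every $W_j(x,\cdot)$ is convex.*

*Proof.* Suppose that $\rho$ convexifies $\mathcal F$. Applying (2.2) to $|\xi|^p$ and to constant $u_0,u_1$ shows that $u_t$ is constant. So, after normalization at two points, $\rho$ does not depend on $x$.

Put $\psi\doteq(\rho'\circ\rho^{-1})^{p/(p-1)}$. For $v=\rho(u)$ we have $|\nabla u|^p=|\nabla v|^p/\psi(v)^{p-1}$. Apply (2.2) to affine functions $v_0,v_1$ of $x_1$ with positive rational slopes, and use Fubini's theorem. For a.e. $(r_0,r_1)$ and all $\eta_0,\eta_1>0$ we obtain

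$$\frac{((\eta_0+\eta_1)/2)^p}{\psi((r_0+r_1)/2)^{p-1}}\le\frac12\,\frac{\eta_0^p}{\psi(r_0)^{p-1}}+\frac12\,\frac{\eta_1^p}{\psi(r_1)^{p-1}}.$$

The choice $\eta_i=\psi(r_i)$ shows that $\psi$ is midpoint concave almost everywhere. By mollification, it agrees a.e. with a concave function. The function $\omega\doteq(\psi\circ\rho)^{1/p}$ satisfies

$$\rho'=\omega^{p-1},\qquad p\,\omega'=\psi'\circ\rho,\tag{4.2}$$

so it is concave. Applying (2.2) to $|\xi|^p+W_j$ and to constants shows that $W_j(x,\cdot)$ is convex in $\rho$. This is (4.1).

Conversely, given $\omega$, define $\rho$ by $\rho'=\omega^{p-1}$. By (4.2), $\psi$ is concave. The function $(\eta,z)\mapsto|\eta|^p/z^{p-1}$ is convex and nonincreasing in $z>0$, so $|\eta|^p/\psi(r)^{p-1}$ is jointly convex. Together with (4.1), this gives (2.2).

The last assertion follows because a positive concave function on $\mathbb R$ is constant. □

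**Remark 4.2.** (**Known hidden convexity principles**)
The convexity used in the converse part is known; see [10] for general concave $\psi$. For $I\subseteq\,]0,+\infty[$ and $\omega(s)=s$, condition (4.1) is the nonstrict form of the monotonicity condition of Brezis and Oswald [4] and of Díaz and Saá [8]. What Corollary 4.1 adds is necessity. For instance, take $I=\,]0,1[$ and $W_{1,2}=\pm s^q$ with $q>0$. Then $\omega$ must be a multiple of $s^{(q-1)/(p-1)}$. So the assertions of Theorem 3.1 hold exactly when $1\le q\le p$, the range of the convexity principle in [3].

The next two examples concern the hypotheses of Theorem 3.1.

**Example 4.3.** The theorem fails for $n=1$. Take $\Omega=I=\mathbb R$ and a smooth nonconstant function $k:\mathbb R\to[1,2]$. Let $\mathcal F$ consist of the positive multiples of

$$f(s,\xi)=(\xi_+)^2+k(s)^2(\xi_-)^2.$$

Given $u_0,u_1\in C$, put $\ell=\frac12(f[u_0]+f[u_1])$. Consider a component of $U$, with left and right boundary values $s$ and $s'$.

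If $s\le s'$, then $s'-s\le\frac12\int(\sqrt{f[u_0]}+\sqrt{f[u_1]})\le\int\sqrt\ell$. So we can join the boundary values by a function with $u'=\theta\sqrt\ell$ for a constant $\theta\in[0,1]$. If $s>s'$, the same argument applied to a primitive of $k$ gives a function with $k(u)u'=-\theta\sqrt\ell$. In both cases $f[u]\le\ell$. Hence (2.4) holds for all weights, and (c) follows.

Suppose that $\rho$ convexifies $\mathcal F$. As in Corollary 4.1, we may take it independent of $x$, and positive slopes force it to be affine. Negative slopes then force $k^{-2}$ to be concave on $\mathbb R$, hence constant. So (b) fails.

**Example 4.4.** The lower bound in (2.1) cannot be made merely local in $s$. Take $\Omega$ connected, $I=\mathbb R$, and the Lagrangians $d_0|\xi|^2-d_1s^2$ with $d_0>0$ and $d_1\ge0$. All the functionals are quadratic on the affine space $C$.

If $\mu=-\infty$, the gap is zero by weak duality. Otherwise, the S-lemma [22] gives a multiplier for the bound $\mu$ on each finite dimensional affine subspace through a Slater point. These sets of multipliers are compact and have the finite intersection property, so (a) holds. But the proof of Corollary 4.1 shows that (b) fails, since $-s^2$ is not convex.

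## 5 Exact convexity and the S-lemma for homogeneous variational problems

If a Lagrangian is $p$-homogeneous in $(s,\xi)$, the natural change of unknown is $v=u^p$. In this case the joint range itself is convex, with no closure and no added cone. The proof uses an extreme point argument of the kind introduced by Lindenstrauss [20] for Lyapunov's theorem.

In this section $n\ge1$, $U\subseteq\mathbb R^n$ is any open set, and $1<p<\infty$. Let $\Phi:U\times\mathbb R_+\times\mathbb R^n\to\mathbb R^{m+1}$ be a Borel function with

$$\Phi(x,\lambda s,\lambda\xi)=\lambda^p\Phi(x,s,\xi)\qquad\forall\,\lambda>0.$$

Let $X$ be either $W^{1,p}(U)$ or $\bar u+W_0^{1,p}(U)$ with $\bar u\in W^{1,p}(U)$. We now set

$$C\doteq\{u\in X:u\ge0,\ \Phi[u]\in L^1(U)\}.$$

**Theorem 5.1.** *The set $\{\int_U\Phi[u]:u\in C\}$ is convex.*

*Proof.* Append to $\Phi$ the two components $|\xi|^p$ and $|\Phi|$. This does not change $C$. Let $u_0,u_1\in C$ and $0<t<1$, and write $\Phi_i=\Phi[u_i]$.

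On $\{u_0u_1>0\}$ put $\tau=(u_1/u_0)^p$. We look for $u=u_0A(\tau)^{1/p}$, with $A$ positive and locally Lipschitz. On each set $\{1/j<u_0,u_1<j\}$, the function $\tau$ coincides with a locally Sobolev function. So $\nabla\tau$ is defined a.e., it vanishes a.e. on the preimage of any null set, and

$$\frac{\nabla u}u=(1-\theta)\frac{\nabla u_0}{u_0}+\theta\,\frac{\nabla u_1}{u_1},\qquad\theta\doteq\frac{\tau A'(\tau)}{A(\tau)}.$$

Where $\nabla\tau=0$, the three logarithmic gradients coincide and $\Phi_1=\tau\Phi_0$, so the value of $A'$ is irrelevant there.

Suppose that $\theta\in\{0,1\}$ for a.e. value of $\tau$. Then $(u,\nabla u)$ is a.e. a positive multiple of $(u_0,\nabla u_0)$ or of $(u_1,\nabla u_1)$, and homogeneity gives

$$\Phi[u]=A(\tau)\Phi_0+A'(\tau)(\Phi_1-\tau\Phi_0).\tag{5.1}$$

The right side is linear in $A$. For $A_*(\tau)\doteq1-t+t\tau$ it equals $(1-t)\Phi_0+t\Phi_1$.

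For $k\in\mathbb Z$, let $L_k(A)$ be the integral of the right side of (5.1) over $\{2^k\le\tau<2^{k+1}\}$. On this set, the image of $(\Phi_1-\tau\Phi_0)\,dx$ under $\tau$ is a finite absolutely continuous measure. Hence the conditions

$$0\le\tau A'\le A,\qquad A=A_*\text{ at }2^k\text{ and }2^{k+1},\qquad L_k(A)=L_k(A_*)$$

define a convex weak$^*$ compact subset of $W^{1,\infty}(2^k,2^{k+1})$. It contains $A_*$, so it has an extreme point $A$.

This extreme point has $\theta\in\{0,1\}$ a.e. Otherwise $\delta<\theta<1-\delta$ on a set $Z$ of positive measure, for some $\delta>0$. The Lipschitz functions $g$ that vanish at both ends and satisfy $g'=0$ outside $Z$ form an infinite dimensional space. So some such $g\ne0$ satisfies $L_k(Ag)=0$. For small $\varepsilon$, both functions $A(1\pm\varepsilon g)$ satisfy all the conditions, which contradicts extremality.

Join these extreme points to obtain $A$ on $]0,+\infty[$. Define $u=u_0A(\tau)^{1/p}$ on $\{u_0u_1>0\}$, and elsewhere let $u$ equal

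$$u_*\doteq((1-t)u_0^p+tu_1^p)^{1/p}.$$

To see that $u\in X$, let $u^N$ equal $u$ on $\{2^{-N}\le\tau<2^N\}$ and $u_*$ elsewhere. Then $u^N$ is a positively homogeneous Lipschitz function of $(u_0,u_1)$, so it belongs to $W^{1,p}(U)$. Since $A(1)=1$ and $0\le\theta\le1$, it lies between $u_0$ and $u_1$. Hence $u^N\in X$.

Hölder's inequality gives $|\nabla u_*|^p\le(1-t)|\nabla u_0|^p+t|\nabla u_1|^p$. Together with the component $|\xi|^p$ of the identities $L_k(A)=L_k(A_*)$, this shows that $(u^N)$ is bounded in $W^{1,p}(U)$. Its pointwise limit $u$ therefore belongs to $X$.

On $\{u_0=0\}$ we have $u=t^{1/p}u_1$ and $\Phi_0=0$ a.e., so $\Phi[u]=(1-t)\Phi_0+t\Phi_1$ there. The same identity holds on $\{u_1=0\}$. The component $|\Phi|$ now shows that $\Phi[u]$ is integrable. Summing over $k$ gives

$$\int_U\Phi[u]=(1-t)\int_U\Phi_0+t\int_U\Phi_1.\qquad\square$$

Write $\int_U\Phi[u]=(F(u),G(u))\in\mathbb R\times\mathbb R^m$. The next statement is the counterpart of [14, Corollary 5.5] for homogeneous integrals that depend on $u$ and $\nabla u$. It allows equality constraints.

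**Corollary 5.2.** *Let $P\subseteq\mathbb R^m$ be a closed convex cone with positive polar $P^*$. Assume that $b\in\operatorname{ri}(G(C)+P)$ and that $\mu=\inf\{F(u):u\in C,\ G(u)\in b-P\}$ is finite. Then there is $\lambda\in P^*$ such that*

$$\mu=\inf_{u\in C}\,[F(u)+\langle\lambda,G(u)-b\rangle].$$

*Proof.* By Theorem 5.1, the optimal value is a convex function of $b$, with domain $G(C)+P$. It is finite at the given relative interior point, so it has a subgradient $-\lambda$ there. Thus $F(u)+\langle\lambda,G(u)+z-b\rangle\ge\mu$ for all $u\in C$ and $z\in P$. This gives $\lambda\in P^*$ and one inequality. The other is weak duality. □

**Corollary 5.3.** *Let $X$ be the real space $H^1(U)$ or $H_0^1(U)$. For $i=0,\dots,m$ let*

$$q_i(u)=\int_U\big(A_i(x)\nabla u\cdot\nabla u+u\,B_i(x)\cdot\nabla u+c_i(x)u^2\big)\,dx,$$

*with bounded measurable real coefficients of arbitrary sign. Then $\{(q_0(u),\dots,q_m(u)):u\in X\}$ is a convex cone. If some $u\in X$ satisfies $q_i(u)<0$ for all $i\ge1$, then the following assertions are equivalent:*

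(a) *$q_0(u)\ge0$ whenever $q_1(u),\dots,q_m(u)\le0$;*

(b) *there is $\lambda\in\mathbb R^m_+$ such that $q_0+\sum_i\lambda_iq_i\ge0$ on $X$.*

*Proof.* Since $q_i(|u|)=q_i(u)$, it suffices to consider nonnegative functions. Apply Theorem 5.1 with $p=2$, and Corollary 5.2 with $P=\mathbb R^m_+$ and $b=0$. □

**Remark 5.4.** (**Connection with the Dines theorem**)
For two arbitrary real quadratic forms, convexity of the joint range is due to Dines [9], and it fails in general for three. The closest results we know with many constraints are the alternative theorems for Z-matrices in [16], which impose sign conditions, and the S-procedure of Megretski and Treil [21], which rests on shift invariance and convexity of the closure of the range. Corollary 5.3 uses instead that the forms are local and of first order in one real unknown.

## References

[1] E. Acerbi, G. Buttazzo, D. Percivale, A variational definition of the strain energy for an elastic string, *J. Elasticity*, **25** (1991), 137–148.

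[2] R. Benguria, H. Brezis, E. H. Lieb, The Thomas–Fermi–von Weizsäcker theory of atoms and molecules, *Comm. Math. Phys.*, **79** (1981), 167–180.

[3] L. Brasco, G. Franzina, Convexity properties of Dirichlet integrals and Picone-type inequalities, *Kodai Math. J.*, **37** (2014), 769–799.

[4] H. Brezis, L. Oswald, Remarks on sublinear elliptic equations, *Nonlinear Anal.*, **10** (1986), 55–64.

[5] G. Debreu, Least concave utility functions, *J. Math. Econom.*, **3** (1976), 121–129.

[6] G. Debreu, T. C. Koopmans, Additively decomposed quasiconvex functions, *Math. Program.*, **24** (1982), 1–38.

[7] M. De Lara, J.-B. Hiriart-Urruty, A fresh geometrical look at the general S-procedure, *Optim. Lett.*, **16** (2022), 1129–1135.

[8] J. I. Díaz, J. E. Saá, Existence et unicité de solutions positives pour certaines équations elliptiques quasilinéaires, *C. R. Acad. Sci. Paris Sér. I Math.*, **305** (1987), 521–524.

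[9] L. L. Dines, On the mapping of quadratic forms, *Bull. Amer. Math. Soc.*, **47** (1941), 494–498.

[10] J. Dolbeault, B. Nazaret, G. Savaré, A new class of transport distances between measures, *Calc. Var. Partial Differential Equations*, **34** (2009), 193–231.

[11] I. Ekeland, R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam (1976).

[12] G. Fantuzzi, I. Tobasco, Sharpness and non-sharpness of occupation measure bounds for integral variational problems, arXiv:2207.13570.

[13] F. Flores-Bazán, Fernando Flores-Bazán, C. Vera, A complete characterization of strong duality in nonconvex optimization with a single constraint, *J. Global Optim.*, **53** (2012), 185–201.

[14] F. Flores-Bazán, G. Mastroeni, Strong duality in cone constrained nonconvex optimization: a general approach with applications to nonconvex variational problems, preprint; see also *SIAM J. Optim.*, **23** (2013), 153–169.

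[15] D. Henrion, M. Korda, M. Kružík, R. Ríos-Zertuche, Occupation measure relaxations in variational problems: the role of convexity, arXiv:2303.02434.

[16] V. Jeyakumar, G. M. Lee, G. Y. Li, Alternative theorems for quadratic inequality systems and global quadratic optimization, *SIAM J. Optim.*, **20** (2009), 983–1001.

[17] V. Jeyakumar, W. Oettli, M. Natividad, A solvability theorem for a class of quasiconvex mappings with applications to optimization, *J. Math. Anal. Appl.*, **179** (1993), 537–546.

[18] D. Kinderlehrer, P. Pedregal, Characterizations of Young measures generated by gradients, *Arch. Rational Mech. Anal.*, **115** (1991), 329–365.

[19] M. Korda, R. Ríos-Zertuche, The gap between a variational problem and its occupation measure relaxation, arXiv:2205.14132.

[20] J. Lindenstrauss, A short proof of Liapounoff's convexity theorem, *J. Math. Mech.*, **15** (1966), 971–972.

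[21] A. Megretski, S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, *J. Math. Systems Estim. Control*, **3** (1993), 301–319.

[22] I. Pólik, T. Terlaky, A survey of the S-lemma, *SIAM Review*, **49** (2007), 371–418.

[23] J. K.-H. Quah, B. Strulovici, Aggregating the single crossing property, *Econometrica*, **80** (2012), 2333–2348.
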